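# Langevin Monte Carlo with lattice increments: the Wasserstein bias has order 5/6

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Langevin Monte Carlo algorithm when its Gaussian increments are replaced by random signs, or by any bounded i.i.d. variables with the same first three moments. For a strongly log-concave target on $\mathbb R^d$ whose potential has a Lipschitz gradient, we prove that the invariant measure of the scheme with timestep $s$ is within $C\sqrt d\,s^{5/6}$ of the target in Wasserstein distance of order 2. The constant is polynomial in the condition number. For every such lattice law, however many moments it shares with the Gaussian, this bound is attained as soon as $d\ge s^{-1/6}$. Consequently, accuracy $\epsilon$ is reached in $O(d^{3/5}\epsilon^{-6/5})$ iterations up to a logarithm, where Bonis had conjectured $d^2\epsilon^{-2}$.

## 1 Introduction

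Consider a probability measure $d\mu=e^{-V}dx$ on $\mathbb R^d$, where $V$ is strongly convex and $\nabla V$ is Lipschitz, and the Markov chain

$$M^{n+1}=M^n-s\nabla V(M^n)+\sqrt{2s}\,\xi^{n+1},\tag{1}$$

driven by independent random vectors $\xi^n$. Its invariant measure $\pi$ approximates $\mu$, and the bias $W_2(\pi,\mu)$ dictates how large the timestep can be. In this work, we determine the dimension-free order of this bias for lattice increments.

The Gaussian case was analyzed by Dalalyan [8] and by Durmus and Moulines [9]. Pedrotti and Whalley [17] recently obtained a complexity of order $\sqrt d/\epsilon$ under the above assumptions alone. Bonis [4, Section 5.2.2] proposed to use Rademacher vectors instead. Using Stein's method, he announced a complexity $O(\epsilon^{-2}d^4\log(1/\epsilon))$ and conjectured that the correct one is $O(\epsilon^{-2}d^2\log(1/\epsilon))$.

The Wasserstein bounds we know for chains with non-Gaussian increments [4, 5, 7, 10] are at best of order $\sqrt s$, the rate of the Central Limit Theorem. First order estimates are available for smooth potentials and smooth test functions [14], or when the non-Gaussian noise is a small perturbation of a Gaussian one [16]. Keeping the trajectories of (1) close to those of the Langevin diffusion cannot beat $\sqrt{sd}$, since a single increment is already at that distance from its Gaussian counterpart.

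The invariant measure is nevertheless much more accurate. In Theorem 3, we prove that $W_2(\pi,\mu)\le C\sqrt d\,s^{5/6}$. In Theorem 4, we show that the exponent $5/6$ is optimal for lattice increments. Random signs thus perform far better than conjectured, but strictly worse than Gaussian increments. The reason is that lattice noise cannot smooth a measure below the mesh $\sqrt s$ of its lattice. This smoothing is carried out by the drift, through the strong convexity of $V$, and it takes a time of order $s^{1/3}$.

Finally, we derive the complexity of the algorithm, and we show that the bias is of order $s$ when the Hessian of $V$ is Lipschitz.

## 2 Notations

We assume that $V$ is $C^2$, with $\rho I_d\le\nabla^2V\le LI_d$ for some $\rho>0$, and that $0<s\le1/L$. Let $\kappa=L/\rho$. Potentials with a merely Lipschitz gradient are covered by mollification: by synchronous coupling, a uniform change of size $\epsilon$ in $\nabla V$ moves $\pi$ and $\mu$ by at most $\epsilon/\rho$.

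The vectors $\xi^n$ are copies of a vector $\xi$ with i.i.d. coordinates satisfying

$$|\xi_1|\le\beta,\qquad \mathbb E[\xi_1]=\mathbb E[\xi_1^3]=0,\qquad\mathbb E[\xi_1^2]=1.$$

Unless stated otherwise, the constants $C$ and those implicit in $O(\cdot)$ depend only on $\beta$. We write $|\cdot|$ for the Euclidean or operator norm, $\|X\|=\mathbb E[|X|^2]^{1/2}$, and $H(\nu|\mu)$ for the relative entropy. The vector $G$ is standard Gaussian and independent of the other variables.

Rescaling space by $\sqrt L$ replaces $(\rho,L,s)$ by $(1/\kappa,1,Ls)$. **We take $L=1$ in all upper bounds, except in the statements of Theorem 3 and Corollary 5.** Let

$$\ell=\sqrt{2s},\qquad T(x)=x-s\nabla V(x).$$

The map $T$ is $(1-\rho s)$-Lipschitz. Hence (1) contracts $W_2$ by this factor, and $\pi$ is unique and compactly supported. Since $\mathbb E[V(T(x)+\ell\xi)]\le V(x)-\frac s2|\nabla V(x)|^2+sd$, we have

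$$\int|\nabla V|^2d\pi\le2d.\tag{2}$$

Integration by parts bounds the moments of order $2,4,6$ of $\partial_iV$ under $\mu$ by $1,3,15$.

We use two standard facts. First, if $\alpha$ has density $e^{-\Psi}$ with $\nabla^2\Psi\ge\lambda I_d$, the Talagrand and logarithmic Sobolev inequalities [2, 15] give

$$W_2(\nu,\alpha)^2\le\frac2\lambda H(\nu|\alpha)\le\frac1{\lambda^2}\int\Big|\nabla\log\frac{d\nu}{d\alpha}\Big|^2d\nu.\tag{3}$$

Second, let $m(f)=\mathbb E[\xi_1e^{f(\xi_1)}]/\mathbb E[e^{f(\xi_1)}]$. The derivative of $m$ along a segment is a covariance, so

$$|m(f)-m(g)|\le\beta\sup_{[-\beta,\beta]}|f-g|.\tag{4}$$

## 3 The approach

The measure $\pi$ need not have a density, so we cannot work with $H(\pi|\mu)$. Instead, we look for an intermediate measure $\nu$ that is close to $\pi$ in Wasserstein distance and close to $\mu$ in entropy.

### 3.1 Large scales

Above the scale $\ell$, the increments behave like Gaussian ones. We use the invariance of $\pi$ to bound the Fisher information of its Gaussian regularizations, and we integrate this bound over the amount of regularization, in the spirit of [4]. The result is a Talagrand inequality for $\pi$ in which the entropy is multiplied by $s$.

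**Proposition 1.** *Suppose $s\le\rho/(4\beta^2)$. There is $C_1\ge1$, depending only on $\beta$, such that for every probability measure $\nu$,*

$$W_2(\pi,\mu)\le C_1\kappa\Big(W_2(\pi,\nu)+\sqrt{sH(\nu|\mu)}+s\log(1/s)\sqrt d\Big).$$

*Moreover, $W_2(\pi,\mu)\le C_1\kappa\sqrt{sd}$.*

### 3.2 Small scales

To construct $\nu$, we must bring together two chains separated by a vector $\delta$ whose coordinates are much smaller than $\ell$. Changing lattice increments cannot do this directly. We therefore first push the chains *apart*, to a separation of about $\delta/t$, for a time of order $t$. Strong convexity then produces a restoring displacement of order $\delta$, which remains once the push is undone.

The push consists in sorting a few pairs of increments. Sorting preserves their sum, so the push is undone exactly. Its entropy cost is of order $|\delta|^2/t^3$, as in the couplings by change of measure of Guillin and Wang [12] for kinetic diffusions.

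**Proposition 2.** *There is $c_1\in(0,1)$, depending only on $\beta$, with the following property. Let $t$ be a multiple of $s$ with $s^{1/3}\le t\le c_1\rho$. For every $\nu$ with $H(\nu|\mu)<\infty$, there exists $\nu'$ such that*

$$W_2(\pi,\nu')\le(1-\rho/2)W_2(\pi,\nu)+C\kappa t\sqrt{sd},$$

$$H(\nu'|\mu)\le H(\nu|\mu)+C\Big(\frac{W_2(\pi,\nu)^2}{t^3}+tW_2(\pi,\mu)^2+t^2d\Big).$$

Let us combine these two results, which are proved in Section 6. Put $W=W_2(\pi,\mu)$ and $b=t\sqrt{sd}$, and suppose $s\le\rho/(4\beta^2)$. Starting from $\nu_0=\mu$, we apply Proposition 2 a total of $R=\lceil2\kappa\log(4C_1\kappa)\rceil\le C\kappa^2$ times. The resulting measures satisfy

$$W_2(\pi,\nu_j)\le(1-\rho/2)^jW+C\kappa^2b.$$

Summing the entropy increments and using $\kappa t\le1$, we obtain

$$W_2(\pi,\nu_R)\le\frac W{4C_1\kappa}+C\kappa^2b,\qquad sH(\nu_R|\mu)\le\frac{Cs}{t^3}\big(\kappa W^2+\kappa^6b^2\big)+C\kappa^2b^2.$$

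Take for $t$ a multiple of $s$ in $[A\kappa s^{1/3},2A\kappa s^{1/3}]$. If $A\ge1$ is large enough in terms of $\beta$, then $\sqrt{sH(\nu_R|\mu)}\le W/(4C_1\kappa)+C\kappa^2b$. Proposition 1 now gives

$$W\le\frac W2+C\kappa^3b+C\kappa s\log(1/s)\sqrt d,$$

and thus $W\le C\kappa^4s^{5/6}\sqrt d$.

This choice of $t$ is allowed when $2A\kappa s^{1/3}\le c_1\rho$. Otherwise $s^{-1/3}\le C\kappa^2$, and the second bound of Proposition 1 gives the same conclusion.

Finally, suppose $s>\rho/(4\beta^2)$, and let $x^*$ minimize $V$. The inequality $|x-x^*|\le\kappa|\nabla V(x)|$ and the moment bounds of Section 2 give $W\le C\kappa\sqrt d\le C\kappa^2s^{5/6}\sqrt d$. We have obtained our main result.

**Theorem 3.** *Suppose $\rho I_d\le\nabla^2V\le LI_d$. For every $d\ge1$ and $0<s\le1/L$,*

$$W_2(\pi,\mu)\le C\kappa^4\sqrt{d/L}\,(Ls)^{5/6},$$

*where $C$ depends only on $\beta$.*

We have not optimized the power of $\kappa$. The condition $\mathbb E[\xi_1^3]=0$ is necessary. Indeed, for $V=|x|^2/2+\mathrm{const}$, the coordinates under $\pi$ are independent, with bounded fourth moment and with third moment $\ell^3\mathbb E[\xi_1^3]/(1-(1-s)^3)$. A nonzero third moment therefore forces a bias of order at least $\sqrt{sd}$.

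## 4 Lattice increments

We say that $\xi_1$ is *lattice* if it takes its values in a translate of $h\mathbb Z$ for some $h>0$.

**Theorem 4.** *Suppose $\xi_1$ is lattice. There is $c>0$, depending only on its law, such that for every $d\ge2$ and $s\le c$ there exists a smooth potential with $\frac12I_d\le\nabla^2V\le\frac32I_d$ and*

$$W_2(\pi,\mu)\ge c\min\big(\sqrt d\,s^{5/6},\ d\,s^{11/12}\big).$$

*In particular, when $d\ge s^{-1/6}$, the largest bias over this class of potentials is of exact order $\sqrt d\,s^{5/6}$.*

Here is the heuristic behind the proof, which is given in Subsection 6.3. The noise leaves the wave $\cos(2\pi(x_i-x_j)/h\ell)$ unchanged. If the wave is confined to the layer $|x_i-x_j|\le\eta$, the noise spreads it at rate $\eta^{-2}$ and the drift shears it at rate $\eta/\ell$. For $\eta=\ell^{1/3}$, it survives for a time $\ell^{2/3}$. A Lipschitz drift can contain such a wave with amplitude $\ell$, and it then displaces mass by $\ell^{5/3}\asymp s^{5/6}$. Once $d$ is of order $1/\eta$, a positive fraction of the coordinates belong to such a layer.

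In every fixed dimension $d\ge2$, Theorem 4 rules out a first order bound that is uniform over the class. We do not determine the best exponent for fixed $d$, which lies between $5/6$ and $11/12$.

## 5 Applications

### 5.1 Complexity of the Langevin Monte Carlo algorithm

Start (1) at $x^*$. Since $W_2(\delta_{x^*},\mu)\le\sqrt{d/\rho}$, the law $\pi_n$ of $M^n$ satisfies

$$W_2(\pi_n,\mu)\le e^{-\rho sn}\sqrt{d/\rho}+2W_2(\pi,\mu).$$

Taking $Ls$ to be a small multiple of $(\kappa^{-4}\epsilon\sqrt{L/d})^{6/5}$ in Theorem 3 gives the following bound.

**Corollary 5.** *For $0<\epsilon\le\sqrt{d/L}$ and this timestep, $W_2(\pi_n,\mu)\le\epsilon$ as soon as*

$$n\ge C\kappa^{29/5}\Big(\frac d{L\epsilon^2}\Big)^{3/5}\log\frac{2d}{\rho\epsilon^2}.$$

For Rademacher increments, each iteration uses one gradient and $d$ random bits. The complexity conjectured in [4] is thus improved in both $d$ and $\epsilon$. By Theorem 4, the order $(\epsilon/\sqrt d)^{6/5}$ of the timestep cannot be increased, uniformly over the class, when $d\ge\epsilon^{-2/9}$.

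### 5.2 Smoother potentials

The potential of Theorem 4 oscillates at scale $\sqrt s$. One more derivative excludes this behavior and restores the order obtained in [9] for Gaussian increments.

**Proposition 6.** *If $L=1$ and $\nabla^2V$ is $L_2$-Lipschitz in operator norm, then*

$$W_2(\pi,\mu)\le C\kappa s\big(\sqrt d+L_2d\big).$$

## 6 Proofs

### 6.1 Proof of Proposition 1

Let $0\le c\le\ell$ and $0<v\le1$, with $v\ge2\beta^2c^2$. Let $q$ be the density of $N=c\xi+\sqrt vG$. We have

$$\nabla\log q(n)=\frac{c\,\mathbb E[\xi\mid N=n]-n}v.\tag{5}$$

The matrix $-\nabla^2\log q(n)$ is diagonal, with entries $1/v-c^2\operatorname{Var}(\xi_i\mid N=n)/v^2$. These lie in $[1/v-\beta^2c^2/v^2,\,1/v]$. In particular $q$ is log-concave, and so is $\mu*q$. Define the probability measure $\mu_z^{c,v}$ and the vector field $F_{c,v}$ by

$$\mu_z^{c,v}(dx)\propto e^{-V(x)}q(z-x)\,dx,\qquad F_{c,v}(z)=\int\nabla V\,d\mu_z^{c,v}=-\nabla\log(\mu*q)(z).$$

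The measure $\mu_z^{c,v}$ satisfies (3) with $\lambda=\rho+1/v-\beta^2c^2/v^2\ge1/(2v)$.

**Lemma 7.** *For all $z,z'\in\mathbb R^d$:*

1. *$W_2(\mu_z^{c,v},\mu_{z'}^{c,v})\le2|z-z'|$. For $v=1$, the factor $2$ can be replaced by $(1+\rho/2)^{-1}$.*
2. *$\big(\int|x-z|^2d\mu_z^{c,v}\big)^{1/2}\le C(v|\nabla V(z)|+\sqrt{vd})$.*
3. *$|F_{c,v}(z)-F_{0,v}(z)|\le C(s/v)(|\nabla V(z)|+\sqrt d)$.*

*Proof.* The gradient of $\log(d\mu_z^{c,v}/d\mu_{z'}^{c,v})$ is bounded by $|z-z'|/v$. Since $\beta^2c^2\le\rho/2$, the first claim follows from (3).

Again by (3), the law of $z-N$ is within distance $2v\|\nabla V(z-N)\|$ of $\mu_z^{c,v}$. As $\|N\|^2\le2vd$, the second claim follows.

By (4), $|\mathbb E[\xi_i\mid N=n]|\le C(c|n_i|+c^2)/v$. Hence (3) and (5) give

$$W_2(\mu_z^{c,v},\mu_z^{0,v})\le\frac{Cc^2}v\Big(\Big(\int|x-z|^2d\mu_z^{c,v}\Big)^{1/2}+c\sqrt d\Big).$$

This implies the third claim, since $\nabla V$ is $1$-Lipschitz. □

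Let $X$ have law $\alpha$ and be independent of $N$, and let $Z=X+N$. We measure the discrepancy between $\alpha$ and $\mu$ below the scale $\sqrt v$ by

$$w(\alpha;c,v)=\big\|W_2\big(\mathrm{Law}(X\mid Z),\mu_Z^{c,v}\big)\big\|.$$

The next lemma uses the shifted composition argument of Altschuler and Chewi [1].

**Lemma 8.** *For every $\nu$, $\ w(\alpha;c,v)\le3W_2(\alpha,\nu)+2\sqrt{vH(\nu|\mu)}$.*

*Proof.* Couple $X$ optimally with $\tilde X\sim\nu$, independently of $N$. Since $-\nabla^2\log q\le I_d/v$ and $\mathbb E[\nabla\log q(N)]=0$, the relative entropy between the translates of $q$ by $x$ and by $\tilde x$ is at most $|x-\tilde x|^2/(2v)$. By convexity, the entropy of $(\tilde X,Z)$ relative to $\mu(dx)q(z-x)dz$ is therefore at most

$$H(\nu|\mu)+\frac{W_2(\alpha,\nu)^2}{2v}.$$

By the chain rule, this quantity also bounds $\mathbb E[H(\mathrm{Law}(\tilde X\mid Z)\,|\,\mu_Z^{c,v})]$. Thus (3) gives

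$$\big\|W_2(\mathrm{Law}(\tilde X\mid Z),\mu_Z^{c,v})\big\|^2\le4vH(\nu|\mu)+2W_2(\alpha,\nu)^2.$$

Replacing $\tilde X$ by $X$ changes this norm by at most $\|X-\tilde X\|$. □

We now interpolate one step of the chain. Let $M\sim\pi$ and $v_0=4\beta^2s$. For $\theta\in[0,1]$ and $v\in[v_0,1]$, put

$$c=\ell\sqrt\theta,\qquad X=M-\theta s\nabla V(M),\qquad Z=X+c\xi+\sqrt vG.$$

Let $\alpha^\theta$ be the law of $X$ and $p_v^\theta$ the density of $Z$. By (2), $W_2(\alpha^\theta,\pi)\le s\sqrt{2d}$ and $\|\nabla V(Z)\|\le C\sqrt d$. Set

$$K=\min\Big(W_2(\pi,\nu)+\sqrt{sH(\nu|\mu)}+s\sqrt d,\ \sqrt{sd}\Big).$$

Lemma 8 and Lemma 7(2), the latter applied by comparing both conditional laws with $\delta_Z$, give

$$w(\alpha^\theta;c,v)+w(\alpha^\theta;0,v/2)\le CK\sqrt{v/s}.\tag{6}$$

We will remove the growth in $v$ from this estimate. Define

$$\bar w(v)^2=\int_0^1w(\alpha^\theta;c,v)^2d\theta,\qquad\bar J(v)^2=\int_0^1\|\nabla\log p_v^\theta(Z)+F_{c,v}(Z)\|^2d\theta.$$

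**Lemma 9.** *For $v\in[v_0,1]$, $\ \bar J(v)\le\bar w(v)+CK\sqrt s\,v^{-3/2}+Cs\sqrt d/v$.*

*Proof.* Since $dc/d\theta=s/c$, the densities satisfy $\partial_\theta p_v^\theta+s\operatorname{div}(p_v^\theta u)=0$, where

$$u(Z)=\mathbb E[\xi/c-\nabla V(M)\mid Z].$$

The invariance of $\pi$ gives $p_v^0=p_v^1$. We differentiate in $\theta$ the entropy of $p_v^\theta$ relative to $\mu*\mathcal N(0,vI_d)$. This is legitimate because $p_v^\theta$ is a Gaussian convolution of a compactly supported measure. With $S=\nabla\log p_v^\theta+F_{0,v}$, we obtain $\int_0^1\mathbb E[S(Z)\cdot u(Z)]d\theta=0$. By the Cauchy–Schwarz inequality,

$$\int_0^1\|S(Z)\|^2d\theta\le\int_0^1\|S(Z)+u(Z)\|^2d\theta.\tag{7}$$

Moreover,

$$S(Z)+u(Z)=\mathbb E\Big[\frac\xi c-\frac G{\sqrt v}\,\Big|\,Z\Big]+\Big(F_{0,v}(Z)-\mathbb E[\nabla V(M)\mid Z]\Big).\tag{8}$$

By the definition of $w$ and Lemma 7(3), the second term has norm at most $w(\alpha^\theta;c,v)+Cs\sqrt d/v$.

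For the first term, let $\xi^*$ have the zero-bias distribution of $\xi_1$ [11], defined by $\mathbb E[\xi_1f(\xi_1)]=\mathbb E[f'(\xi^*)]$. It satisfies $|\xi^*|\le\beta$ and $\mathbb E[\xi^*]=\mathbb E[\xi_1^3]/2=0$. Let $r$ be the ratio of the density of $c\xi^*+\sqrt{v/2}\,G_1$ to that of $c\xi_1+\sqrt{v/2}\,G_1$. By Jensen's inequality, the latter density is at least $e^{-1/2}$ times that of $\mathcal N(0,v/2)$. Expanding both densities in Hermite polynomials thus gives

$$\big\|r(c\xi_1+\sqrt{v/2}\,G_1)-1\big\|^2\le e^{1/2}\sum_{k\ge2}\frac{(2c^2/v)^k}{k!}\big(\mathbb E[(\xi^*)^k]-\mathbb E[\xi_1^k]\big)^2\le\frac{Cs^2}{v^2}.$$

Split the Gaussian vector to write $Z=Y+N'$, where $Y=X+\sqrt{v/2}\,G'$ and $N'=c\xi+\sqrt{v/2}\,G''$ are independent. Let $\sigma$ be the gradient of the log-density of $Y$. For any test function $\phi$,

$$\mathbb E\Big[\Big(\frac{\xi_i}c-\frac{G_i}{\sqrt v}\Big)\phi(Z)\Big]=\mathbb E\big[(r(N_i')-1)\partial_i\phi(Z)\big]=-\mathbb E\big[(r(N_i')-1)\sigma_i(Y)\phi(Z)\big].$$

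By independence, the first term of (8) has norm at most $C(s/v)\|\sigma(Y)\|$. Now

$$\sigma(Y)+F_{0,v/2}(Y)=\frac2v\Big(\mathbb E[X\mid Y]-\int x\,d\mu_Y^{0,v/2}\Big),$$

and $\|F_{0,v/2}(Y)\|\le C\sqrt d$ by Lemma 7(2). Hence (6) yields $\|\sigma(Y)\|\le CK/\sqrt{sv}+C\sqrt d$.

We insert these bounds in (7), and use Lemma 7(3) to replace $F_{0,v}$ by $F_{c,v}$ in $S$. □

**Lemma 10.** *For $v\in[v_0,1]$, $\ \bar w(v)\le\bar w(v_0)+2\int_{v_0}^v\bar J(a)\,da$.*

*Proof.* We reverse the heat flow, as in the analysis of the proximal sampler in [6]. Fix $\theta$, and let $Z_a=X+c\xi+B_a$ for an independent Brownian motion $B$. The reversed process $(Z_{v-\tau})_{\tau\le v-v_0}$ solves a stochastic differential equation with drift $\nabla\log p^\theta_{v-\tau}$, driven by a standard Brownian motion independent of $Z_v$ [13].

Solve the equation with drift $-F_{c,v-\tau}$, with the same starting point and the same Brownian motion. Call $\hat Z$ its value at time $v-v_0$. Since $F_{c,a}$ is the gradient of a convex function,

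$$|Z_{v_0}-\hat Z|\le\int_{v_0}^v|\nabla\log p_a^\theta(Z_a)+F_{c,a}(Z_a)|\,da.$$

The second equation is the time reversal corresponding to $X\sim\mu$. The Markov property therefore gives

$$\mu_{Z_v}^{c,v}=\mathbb E[\mu_{\hat Z}^{c,v_0}\mid Z_v],\qquad\mathrm{Law}(X\mid Z_v)=\mathbb E[\mathrm{Law}(X\mid Z_{v_0})\mid Z_v].$$

By the convexity of $W_2^2$ and Lemma 7(1),

$$w(\alpha^\theta;c,v)\le w(\alpha^\theta;c,v_0)+2\|Z_{v_0}-\hat Z\|.$$

Minkowski's inequality concludes the proof. □

Lemmas 9 and 10, inequality (6) at $v_0$ and Gronwall's Lemma yield

$$\bar w(1)\le C\big(K+s\log(1/s)\sqrt d\big).$$

Finally, take $v=1$. The kernel $z\mapsto\mu_z^{c,1}$ maps $\mu*q$ to $\mu$. It maps $\alpha^\theta*q$ to a measure within distance $w(\alpha^\theta;c,1)$ of $\alpha^\theta$. Convolution does not increase $W_2$, so Lemma 7(1) gives

$$W_2(\alpha^\theta,\mu)\le w(\alpha^\theta;c,1)+\frac{W_2(\alpha^\theta,\mu)}{1+\rho/2}.$$

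Hence $W_2(\pi,\mu)\le3\kappa\bar w(1)+s\sqrt{2d}$, which proves both assertions. □

### 6.2 Proof of Proposition 2

We first modify $T$ so that the chain almost preserves $\mu$ in the sense of entropy.

**Lemma 11.** *There is a diffeomorphism $\Phi$ of $\mathbb R^d$ such that*

$$|\Phi(z)-T(z)|\le C\big(s\ell\sqrt d+s^2|\nabla V(z)|\big),$$

*and such that the law $\mu'$ of $\Phi(X+\ell\xi)$, with $X\sim\mu$ independent of $\xi$, satisfies*

$$\int\log\frac{d\mu'}{d\mu}\,d\alpha\le Cs\big(\ell d+W_2(\alpha,\mu)^2\big)$$

*for every probability measure $\alpha$ with finite second moment.*

*Proof.* For $c\in[0,\ell]$, let $f_c$ be the density of $Z=X+c\xi$, and let $a_c(z)=\mathbb E[\xi\mid Z=z]$. Then

$$\partial_cf_c+\operatorname{div}(f_ca_c)=0.$$

Since $\nabla\log f_c(z)=-\mathbb E[\nabla V(X)\mid Z=z]$, we also have $|\nabla\log f_c+\nabla V|\le\beta c\sqrt d$.

Let $\Lambda(y)=\log\mathbb E[e^{y\xi_1}]$. Its second and third derivatives are bounded by $C$, so

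$$|1-\Lambda''(y)|\le C|y|,\qquad|y-\Lambda'(y)|\le C\min(y^2,|y|).$$

Put $X^i=X+c\xi_ie_i$, which is a function of $Z$ and $(\xi_j)_{j\ne i}$. Given these variables, $\xi_i$ has its original law reweighted by $y\mapsto e^{-V(X^i-cye_i)}$. By (4), its conditional mean is

$$\Lambda'(c\,\partial_iV(X^i))+O(c^2)=\Lambda'(c\,\partial_iV(X))+O(c^2).$$

Define $\zeta_c=c\nabla V-\Lambda'(c\nabla V)$, where $\Lambda'$ acts on each coordinate. As $|\nabla V(X)-\nabla V(Z)|\le\beta c\sqrt d$, we obtain

$$|a_c+\zeta_c-c\nabla V|\le Cc^2\sqrt d.\tag{9}$$

The field $a_c+\zeta_c$ is $C^1$ with linear growth. Let $z_c$ solve $dz_c/dc=(a_c+\zeta_c)(z_c)$, and define $\Phi(z_\ell)=z_0$. By (9) and Gronwall's Lemma, for all $c,c'\in[0,\ell]$,

$$|z_c-z_{c'}|\le Cs\big(|\nabla V(z_{c'})|+\ell\sqrt d\big).\tag{10}$$

Integrating (9), with $\int_0^\ell c\,dc=s$, proves the first claim.

For the second claim, let

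$$Q(z)=\ell d+\ell|\nabla V(z)|^2+\sum_{i=1}^d\min\big(\ell|\partial_iV(z)|^3,|\partial_iV(z)|^2\big).$$

The function $\psi(y)=\min(\ell|y|^3,y^2)$ satisfies $\psi(y+y')\le8\psi(y)+4y'^2$. Therefore

$$Q(z')\le C\big(Q(z)+|z-z'|^2\big),\qquad\int Q\,d\mu\le C\ell d.\tag{11}$$

Let $j_c$ be the Jacobian determinant of $z_0\mapsto z_c$. Evaluating all functions at $z_c$,

$$\frac d{dc}\log\big(f_c(z_c)j_c\big)=\operatorname{div}\zeta_c+\zeta_c\cdot\nabla\log f_c\le Cc^2\sqrt d\,|\nabla V|+|\zeta_c\cdot\nabla V|\le Cc\,Q(z_c).$$

By (10) and (11), $Q(z_c)\le CQ(z_0)$. The density of $\mu'$ at $z_0$ is $f_\ell(z_\ell)j_\ell$, so $\log(d\mu'/d\mu)\le CsQ$. We conclude by applying (11) to an optimal coupling of $\alpha$ and $\mu$. □

Let $\pi^-$ be the image of $\pi$ under $T$. It is invariant for the chain $x\mapsto T(x+\ell\xi)$, and $W_2(\pi,\pi^-)\le s\sqrt{2d}$. As $t\ge s^{1/3}$, this distance is absorbed by the error terms of Proposition 2. It thus suffices to prove the proposition with $\pi^-$ in place of $\pi$. We write

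$$D=W_2(\pi^-,\nu),\qquad W=W_2(\pi^-,\mu),\qquad b=t\ell\sqrt d,\qquad n=t/s,$$

and we take $c_1$ small enough that $t\ge\beta\ell$.

*Removing large coordinates.* Couple $X_0\sim\pi^-$ and $Y\sim\nu$ optimally. Let $\Delta\in t\mathbb Z^d$ be obtained by rounding each coordinate of $Y-X_0$ towards zero. Put $Y_0=Y-\Delta$ and $\delta=Y_0-X_0$. Then $|\delta_i|\le t$ for every $i$, and $\|\delta\|,\|\Delta\|\le D$.

Compare the law of $\Delta_i/t$ with the law on $\mathbb Z$ proportional to $e^{-k^2/t}$. This bounds the Shannon entropy of $\Delta$ by

$$\frac{D^2}{t^3}+d\log\sum_{k\in\mathbb Z}e^{-k^2/t}\le\frac{D^2}{t^3}+Ct^2d.$$

Conditioning on $\Delta$ shows that the differential entropy of $Y_0$ is at least that of $Y$ minus this quantity. Also, $\mathbb E[V(Y_0)-V(Y)]\le C(D\sqrt d+D^2)$ by (2). Therefore

$$H(\mathrm{Law}(Y_0)|\mu)\le H(\nu|\mu)+C(D^2/t^3+t^2d).\tag{12}$$

*Sorting increments.* Let $\xi^1,\dots,\xi^{2n}$ be independent copies of $\xi$, independent of $(X_0,Y_0)$. Put $\gamma=\mathbb E[(\xi^1_1-\xi^2_1)_+]$. The second moment of $(\xi^1_1-\xi^2_1)_+$ is $1$, so $\gamma\ge1/(2\beta)$. Let

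$$p_i=\frac{\ell|\delta_i|}{2\gamma t^2}\le1.$$

Given $(X_0,Y_0)$, and independently for each $i\le d$ and $k\le n$, we sort the pair $(\xi_i^k,\xi_i^{k+n})$ with probability $p_i$. We sort in decreasing order if $\delta_i>0$ and in increasing order otherwise. Call the resulting sequence $\tilde\xi^1,\dots,\tilde\xi^{2n}$.

The new law of a pair has density $1\pm p_i\operatorname{sgn}(y-y')$ with respect to the old one, so its relative entropy is at most $p_i^2$. The conditional relative entropy of the whole sequence is thus at most

$$n\sum_ip_i^2\le C|\delta|^2/t^3.\tag{13}$$

Let $z_k=\ell\sum_{j\le k}(\tilde\xi^j-\xi^j)$. Sorting preserves the sum of a pair, so $z_{2n}=0$. More generally, each coordinate of $z_k$ is a sum of $n_k=\min(k,2n-k)$ conditionally independent terms. These have mean $\ell\gamma p_i\operatorname{sgn}\delta_i$ and second moment $\ell^2p_i$. The conditional mean $\bar z_k$ of $z_k$ therefore satisfies

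$$s\bar z_k=\frac{n_k}{n^2}\,\delta,\qquad\|z_k-\bar z_k\|^2\le n\ell^2\sum_i\mathbb E[p_i]\le\frac{CbD}{t^2}.\tag{14}$$

In particular, $\|z_k\|\le C(D+b)/t$.

*Distance.* For $1\le k\le2n$, define

$$X_k=T(X_{k-1}+\ell\xi^k),\qquad Y_k=\Phi(Y_{k-1}+\ell\tilde\xi^k),$$

and let $\nu'$ be the law of $Y_{2n}$. Each $X_k$ has law $\pi^-$. The vectors $\phi_k=Y_k-X_k-z_k$ satisfy $\phi_0=\delta$ and

$$\phi_k=\phi_{k-1}-sA_k(\phi_{k-1}+z_k)+r_k.$$

Here $A_k$ is an average of $\nabla^2V$ along a segment, so $\rho I_d\le A_k\le I_d$. By Lemma 11 and (2),

$$\|r_k\|\le C\big(s\ell\sqrt d+s^2\|\phi_{k-1}+z_k\|\big).$$

Gronwall's Lemma gives $\|\phi_k\|\le C(D+b)$. Since $\sum_kn_k=n^2$, the matrix $\bar A=n^{-2}\sum_kn_kA_k$ also satisfies $\rho I_d\le\bar A\le I_d$. Summing the recursion, we get

$$Y_{2n}-X_{2n}=(I_d-\bar A)\delta-s\sum_kA_k(\phi_{k-1}+z_k-\bar z_k)+\sum_kr_k.$$

By (14) and Young's inequality, for $c_1$ small enough,

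$$W_2(\pi^-,\nu')\le(1-\rho)D+C\big(tD+\sqrt{bD}+b\big)\le(1-\rho/2)D+C\kappa b.$$

*Entropy.* Let $H_k$ be the entropy of $(Y_k,\tilde\xi^{k+1},\dots,\tilde\xi^{2n})$ relative to the product of $\mu$ and $2n-k$ copies of the law of $\xi$. By (12) and (13),

$$H_0\le H(\nu|\mu)+C(D^2/t^3+t^2d).$$

By data processing, the same entropy at step $k$, computed with $\mu'$ in place of $\mu$, is at most $H_{k-1}$. Lemma 11 then gives

$$H_k\le H_{k-1}+Cs\big(\ell d+(W+\|Y_k-X_k\|)^2\big).$$

We sum over $k$, using $\|Y_k-X_k\|\le C(D+b)/t$ and $\ell\le t\le1$, to obtain

$$H(\nu'|\mu)=H_{2n}\le H(\nu|\mu)+C(D^2/t^3+tW^2+t^2d).\qquad\square$$

### 6.3 Proof of Theorem 4

In this subsection, constants depend on the law of $\xi_1$, and $s$ is small. Let $\eta=\ell^{1/3}$, and let $\omega\asymp1/\ell$ be such that $\cos(\omega\,\cdot)$ has smallest period $h\ell$. We first assume $2\le d\le d_0=\lfloor1/(20\eta)\rfloor$.

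*The potential.* Fix a smooth even function $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. With $r_{ij}=x_i-x_j$, put

$$a_{ij}=\chi\Big(\frac{r_{ij}}\eta\Big)\prod_{k\ne i,j}\Big(1-\chi\Big(\frac{r_{ik}}{4\eta}\Big)\Big)\Big(1-\chi\Big(\frac{r_{jk}}{4\eta}\Big)\Big),\qquad U=\ell^2\sum_{i<j}a_{ij}\cos(\omega r_{ij}).$$

At any point $x$, the pairs $\{i,j\}$ with $x\in\operatorname{supp}a_{ij}$ are disjoint. Moreover, $|\nabla^ka_{ij}|\le C_k(d/\eta)^k\le C_k\eta^{-2k}$. Since $\ell=\eta^3$ and $d\le1/\eta$, it follows that

$$|U|\le\eta^5,\qquad|\partial_iU|\le C\ell,\qquad|\nabla^2U|\le C\big(1+\ell d\eta^{-2}+\ell^2d\eta^{-4}\big)\le C.$$

We take $V=|x|^2/2+\epsilon_0U+\mathrm{const}$, where the constant $\epsilon_0>0$ is small enough that $\frac12I_d\le\nabla^2V\le\frac32I_d$. The density of $\mu$ with respect to the standard Gaussian measure $\gamma_d$ is $1+O(\eta^5)$.

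*A test function.* Let $\phi(r)=\chi(r/\eta)\cos(\omega r)$. Since $\xi_i-\xi_j\in h\mathbb Z$,

$$\bar\phi(r):=\mathbb E[\phi(r+\ell(\xi_i-\xi_j))]=\mathbb E\Big[\chi\Big(\frac{r+\ell(\xi_i-\xi_j)}\eta\Big)\Big]\cos(\omega r).$$

Thus $|\bar\phi^{(k)}|\le C\ell^{-k}$ and $|(\bar\phi-\phi)^{(k)}|\le C\ell^{2-k}\eta^{-2}$ for $k\le2$. Put $g_{ij}=\partial_iV-\partial_jV=r_{ij}+O(\ell)$, and

$$f_{ij}=\frac{\bar\phi(r_{ij}-sg_{ij})-\phi(r_{ij})}s,\qquad f=\sum_{i<j}f_{ij}.$$

The invariance of $\pi$ gives $\int f\,d\pi=0$.

The function $f_{ij}$ vanishes unless $|r_{ij}|\le2\eta$, in which case $|g_{ij}|\le C\eta$. Hence $|f_{ij}|\le C\eta^{-2}$, and

$$\nabla f_{ij}=\frac{\bar\phi'(r_{ij}-sg_{ij})-\phi'(r_{ij})}s(e_i-e_j)-\bar\phi'(r_{ij}-sg_{ij})\nabla g_{ij}.$$

The coefficient of $e_i-e_j$ is $O(\eta^{-5})$, and the last vector has norm $O(\eta^{-3})$. Let $N(x)\in\mathbb R^d$ have coordinates $N_i(x)=\#\{j\ne i:|r_{ij}|\le4\eta\}$. Summing over pairs, we obtain

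$$|f|\le Cd^2\eta^{-2},\qquad\sup_{|y-x|\le\eta}|\nabla f(y)|\le C\eta^{-5}|N(x)|,\qquad\int|N|^2d\mu\le Cd^2\eta.\tag{15}$$

The last bound holds because $\int N_i^2d\gamma_d\le C(d\eta+d^2\eta^2)$.

*Its mean under $\mu$.* Integration by parts gives $\int g_{ij}\bar\phi'(r_{ij})d\mu=2\int\bar\phi''(r_{ij})d\mu$. The layer $\{|r_{ij}|\le2\eta\}$ has measure $O(\eta)$, so Taylor's formula yields

$$\int f_{ij}\,d\mu=\int\Theta(r_{ij})\,d\mu+O(\eta^3),\qquad\Theta=\frac{\bar\phi-\phi}s-2\bar\phi''=2\omega^2\phi+O(\eta^{-4}).$$

Expanding $e^{-\epsilon_0U}=1-\epsilon_0U+O(\eta^{10})$, we find

$$\int\Theta(r_{ij})e^{-\epsilon_0U}d\gamma_d=\int\Theta(r_{ij})\,d\gamma_d-2\epsilon_0\omega^2\int\phi(r_{ij})U\,d\gamma_d+O(\eta^2).$$

Write the trigonometric factors on the right as complex exponentials. In a term of nonzero frequency, each integration by parts in the direction of that frequency gains a factor $O(\ell\eta^{-2})=O(\eta)$. These terms thus contribute $O(\eta^2)$ in total. The only term of frequency zero comes from the pair $\{i,j\}$ in $U$, and it equals

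$$-\epsilon_0\omega^2\ell^2\int\chi(r_{ij}/\eta)\,a_{ij}\,d\gamma_d.$$

The last integral is at least $c\eta$. Indeed, $|r_{ij}|\le\eta/2$ with probability of order $\eta$. Given $x_i$ and $x_j$, all other coordinates are at distance more than $4\eta$ from both with probability at least $1-16d\eta\ge1/5$. We conclude that $\int f\,d\mu\le-cd^2\eta$.

*Conclusion.* Couple $X\sim\mu$ and $M\sim\pi$ optimally, and let $W=W_2(\pi,\mu)$. We split according to whether $|X-M|\le\eta$. By (15) and the Cauchy–Schwarz and Markov inequalities,

$$cd^2\eta\le\mathbb E|f(X)-f(M)|\le Cd\,\eta^{-9/2}W+Cd^2\eta^{-4}W^2.$$

Either $W\ge cd\eta^{11/2}$ or $W\ge c\eta^{5/2}$, and the second bound implies the first. Since $\eta^{11/2}\asymp s^{11/12}$, this proves the theorem for $d\le d_0$.

For $d>d_0$, we use $\lfloor d/d_0\rfloor$ copies of this potential on disjoint blocks of coordinates, and the standard quadratic potential on the remaining ones. Both $\pi$ and $\mu$ are then products over the blocks, and $W_2^2$ is additive. Hence

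$$W^2\ge c\lfloor d/d_0\rfloor d_0^2\eta^{11}\ge c'd\,s^{5/3}.\qquad\square$$

### 6.4 Proof of Proposition 6

We keep the notations of the proof of Lemma 11. Since $\mathbb E[\xi_1^3]=0$, Taylor's formula shows that the mean of $\xi_1$ under the weight $e^{y\xi_1-a\xi_1^2}$ is $y+O(|y|^3+|ay|+a^2)$. Together with (4), this shows that the mean of $\xi_i$ given $Z$ and $(\xi_j)_{j\ne i}$ is

$$c\,\partial_iV(X^i)+O\big(c^3(1+L_2+|\partial_iV(X)|^3)\big).$$

Let $A(z)$ be $\nabla^2V(z)$ with its diagonal set to zero, so that $|A|\le1$. Another Taylor expansion gives

$$(\partial_iV(X^i))_{i\le d}=\nabla V(Z)-cA(Z)\xi+O(L_2c^2d).$$

We take conditional expectations given $Z$. Using $\int(\partial_iV)^6d\mu\le15$, and the bound $\|a_c(Z)\|\le Cc\sqrt d$ which follows from (9), we obtain

$$\|a_c(Z)-c\nabla V(Z)\|\le Cc^3(\sqrt d+L_2d).$$

Now let $z_c$ follow the flow of $a_c$ itself, with $z_0\sim\mu$. Then $z_c$ has density $f_c$, and $\|z_c-z_\ell\|\le Cs\sqrt d$. Integrating over $c$ gives

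$$\|z_0-T(z_\ell)\|\le Cs^2(\sqrt d+L_2d).$$

One step of the chain $x\mapsto T(x+\ell\xi)$ therefore moves $\mu$ by at most this amount. This chain contracts $W_2$ by the factor $1-\rho s$ and preserves $\pi^-$, so $W_2(\pi^-,\mu)\le C\kappa s(\sqrt d+L_2d)$. The bound $W_2(\pi,\pi^-)\le s\sqrt{2d}$ completes the proof. □
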